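\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\E{\mathbb{E}} \def\PP{\mathbb{P}} \def\R{\mathbb{R}}
\def\M{\mathcal{M}} \def\Z{\mathcal{Z}} \def\B{\mathcal{B}}
\def\Ot{\widetilde{O}} \def\Pb{\bar{P}_K}
\def\Hid{\mathsf{Hid}} \def\Ann{\mathsf{Ann}}
\def\DReg{\mathrm{D\text{-}Reg}_K} \def\TV{\mathrm{TV}}
\def\avg{\operatorname{avg}_i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Adversarial Rewards:\\
Tight Dynamic Regret Reductions for General Classes of MDPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We consider episodic MDPs whose unknown transition lies in an arbitrary class $\M$ and whose rewards are chosen by an adaptive adversary and observed after each episode. How much harder is this than learning with one fixed, known reward? The adversary can \emph{hide} the reward and can \emph{change} it, and we determine the price of each. Hiding has an additive price. For every finite class, the minimax dynamic regret equals that of the game with announced rewards plus $\sqrt{HK(H+\Pb)}$, up to logarithmic factors and an additive $O(H\sqrt{K\log|\M|})$. Here $H$ is the horizon, $K$ the number of episodes and $\Pb$ the path length of the comparators. For rewards on whole trajectories, the corresponding statement has no dependence on the class or the number of states. Changing has a multiplicative price. Regret $C\sqrt K$ for fixed rewards implies dynamic regret $\Ot(C\sqrt{K\log|\M|}+\sqrt{HK(H+\Pb)})$ without knowledge of $\Pb$, and the factor $\sqrt{\log|\M|}$ is \emph{unavoidable}. In particular, some classes have regret $O(\sqrt K)$ for every fixed reward and static regret $\Omega(K^{2/3})$ for adversarial rewards. We also obtain near-optimal dynamic regret for multinomial logit MDPs.
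\end{abstract}

\section{Introduction}

In an adversarial Markov decision process (MDP), the transition is fixed and unknown, while the reward may change arbitrarily between episodes. A demanding performance measure for this problem is the \emph{dynamic regret}
\begin{equation}\label{eq:dreg}
\DReg(\pi^c_{1:K})=\sum_{k=1}^K V_k^{\pi^c_k}-\sum_{k=1}^K V_k^{\pi_k},
\end{equation}
where $V_k^\pi$ is the value of $\pi$ in episode $k$, the learner plays $\pi_k$, and $\pi_1^c,\dots,\pi_K^c$ are arbitrary comparators. A constant comparator gives the static regret.

For linear mixture MDPs of dimension $d\ge H$ with full-information feedback, \citet{LZZ24} showed that the minimax dynamic regret is $d\sqrt{H^3K}+\sqrt{HK(H+\Pb)}$ up to logarithms. The first term is the cost of learning the transition under a fixed reward. The second is the cost of tracking adversarial rewards under a known transition. They asked for extensions to other classes, such as multinomial logit (MNL) transitions. Their result suggests a broader question:
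\begin{center}
\emph{Do these two costs simply add for every class of MDPs? If not, what is the price of adversarial rewards?}
\end{center}
The available evidence points to a positive answer. Adversarial and stochastic rewards have the same minimax rate in tabular MDPs \citep{LT26,Zhang26}. For general finite classes, \citet{LWZ25} bounded the static regret by the same complexity measure that governs the stochastic problem.

We show that the answer is negative, and we determine the price. The key is an intermediate game in which the adversary may change the reward but must \emph{announce} it before each episode.
\begin{itemize}
\item \textbf{Hiding the reward has an additive price} (Theorem~\ref{thm:hide}). One reduction turns any learner for announced rewards into a learner for hidden rewards. The learner's regret is multiplied by one, and the added tracking cost is necessary for \emph{every} class. For trajectory rewards, the reduction does not depend on the class, and its guarantee holds for all transitions at once.
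\item \textbf{Changing the reward has a multiplicative price} (Theorems~\ref{thm:change} and~\ref{thm:lower}). In the $\sqrt K$ regime, the worst-case factor is $\sqrt{\log|\M|}$ up to $\log K$ factors. To our knowledge, the lower bound is the first separation between the static regret exponents for stochastic and adversarial rewards with a fixed transition and full information.
\item \textbf{Linear mixture and MNL MDPs avoid this factor} (Theorem~\ref{thm:param}). This answers the MNL question of \citet{LZZ24}. It also recovers their rate, in expectation, without the condition $d\ge H$.
\end{itemize}
Table~\ref{tab} summarizes the results. They are statistical, and we make no claim of computational efficiency.

\begin{table}[t]
\caption{Guarantees with an unknown transition and full information. Here $\Lambda=\log|\M|$, $\Ann$ is the minimax regret with announced rewards, and $C\sqrt K$ bounds the regret for fixed known rewards.}\label{tab}
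\centering\small\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\toprule
Reference & Class & Regret\\
\midrule
\citet{LZZ24} & linear mixture, $d\ge H$ & $\Ot(d\sqrt{H^3K}+\sqrt{HK(H+\Pb)})$\\
\citet{LWZ25} & any finite class & static, through the DEC and $\Lambda$\\
\midrule
Theorem~\ref{thm:hide}(a) & any finite class & $\Ann+\Ot(H\sqrt{K\Lambda}+\sqrt{HK(H+\Pb)})$\\
Theorem~\ref{thm:hide}(b) & any class, trajectory rewards & $\Ann+\Ot(\sqrt{HK(1+\Pb)})$\\
Theorem~\ref{thm:change} & any finite class & $\Ot(C\sqrt{K\Lambda}+\sqrt{HK(H+\Pb)})$\\
Theorem~\ref{thm:param} & linear mixture; MNL for large $K$ & $\Ot(d\sqrt{H^3K}+\sqrt{HK(H+\Pb)})$\\
\midrule
Theorem~\ref{thm:lower} & some finite classes & $\Omega(C\sqrt{K\Lambda/\log K})$, already static\\
\bottomrule
\end{tabular}
\end{table}

\medskip\noindent\textbf{Organization.} Sections~\ref{sec:related} and~\ref{sec:setup} cover earlier work and the model. Section~\ref{sec:alg} develops the algorithm, Section~\ref{sec:thm} states the guarantees, and Section~\ref{sec:conc} lists open problems. Complete proofs are in the appendices.

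\medskip\noindent\textbf{Notations.} We write $[n]=\{1,\dots,n\}$, $\avg=\frac1m\sum_{i=1}^m$, and $[x]_{[0,1]}$ for coordinatewise clipping. The squared Hellinger distance is $D^2(p,p')=1-\sum\sqrt{pp'}$, so total variation satisfies $\TV\le\sqrt{2D^2}$. The symbol $\Ot$ hides logarithms of $S,A,H,K,d$ and the norm bound $B$. It never hides $\Lambda=\log|\M|$.

\section{Related Work}\label{sec:related}

\textbf{Specific Classes.} \citet{ZLZ22} studied dynamic regret with a known transition, and \citet{LZZ24} treated linear mixture MDPs. For static regret, recent work gives minimax rates in tabular MDPs \citep{LT26,Zhang26} and efficient $\sqrt K$ regret in linear MDPs \citep{LWZ26}, even with bandit feedback. For MNL MDPs with stationary rewards, see \citet{LZZZ24}, \citet{PKL24} and \citet{BGR26}. We know of no earlier dynamic regret bound for MNL MDPs with adversarial rewards.

\medskip\noindent\textbf{General Classes.} The decision-estimation coefficient (DEC) characterizes stochastic regret up to a factor depending on $\log|\M|$ \citep{FKQR21,FGH23}. The closest work to ours is \citet{LWZ25}. They bound the expected static regret under a fixed transition and adversarial rewards through the DEC, with no dependence on the policy class under full information. They leave changing comparators open. Theorem~\ref{thm:change} is a dynamic counterpart of their bound, and we expect that their framework could also yield it. Such upper bounds do not show whether the adversarial and stochastic \emph{minimax regrets} differ, or why. Theorems~\ref{thm:hide} and~\ref{thm:lower}, our main results, settle this. The black-box reduction of \citet{WL21} concerns drifting stochastic environments and does not cover adversarial rewards.

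\medskip\noindent\textbf{Forecasting.} Acting on forecasts that are unbiased for the decision maker is a known route to low regret \citep{FH21,NRRX23}. In our setting, the decision maker is itself a learning algorithm, and its bias depends on an unknown transition. We borrow three tools: betting on time intervals \citep{JOWW17}, solving an expected variational inequality by online learning \citep{ZAT25}, and passing from interval regret to dynamic regret \citep{LS15}. Announced adversarial rewards were studied in tabular MDPs by \citet{WBY21}.

\section{Problem Setup}\label{sec:setup}

\textbf{Episodic MDPs.} There are $S<\infty$ states, $A\ge2$ actions, $H$ steps per episode, $K\ge2$ episodes and a fixed initial state $s_1$. A model $M$ is a collection of kernels $M_h(s'\mid s,a)$. The true model $M^*$ lies in a known class $\M$. Policies may be randomized and may depend on the states and actions of the current episode. A trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ has probability
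\[
\PP^{M,\pi}(\tau)=M(\tau)\,\pi(\tau),
\]
where $M(\tau)$ is the product of its transition probabilities and $\pi(\tau)$ is the product of its action probabilities. Summing over states for each action sequence gives $\sum_\tau M(\tau)=A^H$.

\medskip\noindent\textbf{Occupancy Measure.} A reward is a vector $r\in[0,1]^\Z$, and the value of $\pi$ is $\ip{q^{M,\pi}}{r}$. For \emph{Markov rewards}, our default, $\Z$ is the set of triples $(h,s,a)$ and $q^{M,\pi}$ lists their visit probabilities, so $\|q^{M,\pi}\|_1=H$. For \emph{trajectory rewards}, $\Z$ is the set of trajectories and $q^{M,\pi}=\PP^{M,\pi}$, so $\|q^{M,\pi}\|_1=1$.

\medskip\noindent\textbf{Non-stationarity Measure.} With $q_k^c=q^{M^*,\pi_k^c}$, the path length is $\Pb=\sum_{k=2}^K\|q_k^c-q_{k-1}^c\|_1$.

\medskip\noindent\textbf{Protocols.} The adversary knows $M^*$ and everything that happened in earlier episodes, including the learner's earlier coins. It chooses $r_k$ at the start of episode $k$. The learner draws a policy $\pi_k$ and observes a trajectory $\tau_k$. In the \emph{hidden} protocol, which is the usual full-information model, the learner sees $r_k$ after the episode. In the \emph{announced} protocol, it sees $r_k$ before drawing $\pi_k$.

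Let $\Hid(\Gamma)$ and $\Ann(\Gamma)$ be the minimax values of $\E[\DReg]$ in the two protocols. The supremum is over $M^*\in\M$, adversaries and deterministic comparator sequences with $\Pb\le\Gamma$. Clearly $\Ann(\Gamma)\le\Hid(\Gamma)$.

\begin{definition}[Fixed-reward learnability]\label{def:learn}
Let $C\ge H$ and $\alpha\in[1/2,1)$. The class $\M$ is \emph{$(C,\alpha)$-learnable} if the following holds for every $n$ and every Markov reward $r$. When $r$ is used in each of $n$ episodes, some learner that knows $n$ and $r$ has expected regret at most $F(n)=Cn^\alpha$ against the optimal policy, for every $M^*\in\M$.
\end{definition}

\begin{definition}[Parametric classes]\label{def:param}
Let $\phi(s'\mid s,a)\in\R^d$ be known and let $\|\theta_h\|_2\le B$, where $B\ge1$. In a \emph{linear mixture MDP}, $M_h(s'\mid s,a)=\ip{\phi(s'\mid s,a)}{\theta_h}$, and $\|\sum_{s'}\phi(s'\mid s,a)V(s')\|_2\le1$ for all $[0,1]$-valued $V$. In an \emph{MNL MDP}, $M_h(s'\mid s,a)\propto\exp\ip{\phi(s'\mid s,a)}{\theta_h}$ on a known set of next states, and $\|\phi(s'\mid s,a)\|_2\le1$.
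\end{definition}

\section{The Proposed Algorithm}\label{sec:alg}

We first explain why two natural approaches fall short, and then describe the reduction.

\subsection{Analysis of Two Natural Approaches}

\textbf{Optimizing over plausible occupancy measures.} \citet{LZZ24} run mirror descent over the occupancy measures allowed by a confidence set. To make this set convex, each state-action pair may use its own model. For a general class, this relaxation can discard the structure that makes the class learnable. Moreover, some classes can only be learned quickly by playing actions known to be suboptimal, which optimism does not seek out.

\medskip\noindent\textbf{Feeding past rewards to a given learner.} One could instead hand the average of past rewards to an existing algorithm. The usual analysis of this scheme needs consecutive policies to be close. A regret bound gives no such stability, since the algorithm may jump between nearly optimal policies.

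\medskip\noindent\textbf{Key Difficulties.} A general reduction has to leave exploration to the given learner, and it cannot assume that this learner is stable. It can therefore act only through the rewards that it shows to the learner.

\subsection{Our Method: Forecast and Announce}

Let $\B$ be any learner for the announced protocol. Write $p_k(y)$ for the distribution of its policy in episode $k$ if $y$ is announced. We query this map at several forecasts $y_{k,1},\dots,y_{k,m}$ without playing, and then announce one of them at random. Algorithm~\ref{alg} gives the procedure.

\subsubsection{Coordinatewise Forecasting}

Fix $\varepsilon\in(0,1]$ and set
\[
L=\log\frac{K^2(K+2)}{\varepsilon},\qquad
m=\Big\lceil\frac{K^2(K+2)^2}{\varepsilon^2}\Big\rceil,\qquad
g_k=r_k-\avg y_{k,i}.
\]
For each coordinate $z$ and each interval $I\subseteq[K]$, a gambler bets that the forecasts of $z$ are too low during $I$. With $\eta_I=\min\{1/2,\sqrt{L/|I|}\}$, its wealth and the total bet on $z$ are
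\begin{equation}\label{eq:bet}
W_{I,k}(z)=\frac{\varepsilon}{K^2}\prod_{j\in I,\,j\le k}\big(1+\eta_Ig_j(z)\big),\qquad
w_k(z)=\sum_{I\ni k}\eta_IW_{I,k-1}(z).
\end{equation}
A vector $x_{k,i}$, defined below, measures how much $\B$ would use each coordinate. The inner loop raises a forecast where the bet exceeds this usage and lowers it elsewhere.

\begin{algorithm}[t]
\caption{Forecast and Announce}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a learner $\B$ for announced rewards, accuracy $\varepsilon$.
\FOR{$k=1,\dots,K$}
\STATE Compute $w_k$ by \eqref{eq:bet} and set $y_{k,1}=0$.
\FOR{$i=1,\dots,m$}
\STATE Query $p_k(y_{k,i})$ and compute $x_{k,i}$ by \eqref{eq:xtraj} or \eqref{eq:xmarkov}.
\STATE Set $y_{k,i+1}=\big[y_{k,i}+(w_k-x_{k,i})/((K+2)\sqrt m)\big]_{[0,1]}$.
\ENDFOR
\STATE Draw $i_k$ uniformly from $[m]$ and announce $y_{k,i_k}$ to $\B$.
\STATE Play the policy $\pi_k$ drawn by $\B$, pass $\tau_k$ to $\B$, and observe $r_k$.
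\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:forecast}
For any vectors $x_{k,i},r_k\in[0,1]^\Z$, every coordinate $z$ and every interval $I\subseteq[K]$,
\[
\text{(i)}\ \ \sum_{k\in I}g_k(z)\le2\sqrt{L|I|},\qquad\qquad
\text{(ii)}\ \ \sum_{k=1}^K\avg x_{k,i}(z)\big(y_{k,i}(z)-r_k(z)\big)\le2\varepsilon.
\]
\end{lemma}

\begin{remark}
The accuracy $\varepsilon$ enters (ii) linearly but enters (i) only through a logarithm. We can therefore sum (ii) over exponentially many coordinates.
\end{remark}

\subsubsection{Announced to Hidden Conversion}

Let $q^M_{k,i}=\E_{\pi\sim p_k(y_{k,i})}q^{M,\pi}$ and $q_{k,i}=q^{M^*}_{k,i}$. The regret, averaged over the learner's draw in each episode, splits as
\begin{equation}\label{eq:split}
\sum_k\avg\ip{q_k^c-q_{k,i}}{r_k}
=\underbrace{\sum_k\avg\ip{q_k^c-q_{k,i}}{y_{k,i}}}_{\texttt{announced-regret}}
+\underbrace{\sum_k\ip{q_k^c}{g_k}}_{\texttt{comparator-bias}}
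+\underbrace{\sum_k\ell_k(M^*)}_{\texttt{learner-bias}},
\end{equation}
where $\ell_k(M)=\avg\ip{q^M_{k,i}}{y_{k,i}-r_k}$. Lemma~\ref{lem:forecast}(ii) would control the last term if we could take $x_{k,i}=q_{k,i}$, but $M^*$ is unknown. For trajectory rewards, the unknown factor $M^*(\tau)$ is the same in every episode, so we can leave it out:
\begin{equation}\label{eq:xtraj}
x_{k,i}(\tau)=\E_{\pi\sim p_k(y_{k,i})}\,\pi(\tau),\qquad\varepsilon=A^{-H}.
\end{equation}
For Markov rewards, we run exponential weights over the models:
\begin{equation}\label{eq:xmarkov}
x_{k,i}=\sum_{M\in\M}\nu_k(M)\,q^M_{k,i},\qquad
\nu_k(M)\propto\exp\Big(\frac{\sqrt{2\Lambda/K}}{H}\sum_{j<k}\ell_j(M)\Big),\qquad
\varepsilon=\frac1{HSA}.
\end{equation}

\begin{lemma}\label{lem:convert}
On every run and for every comparator sequence, the sum of the two bias terms in \eqref{eq:split} is at most
\begin{align*}
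&2\sqrt{LHK(H+\Pb)}+H\sqrt{2K\Lambda}+2&&\text{for Markov rewards, where }L=O(\log(HSAK)),\\
&2\sqrt{LK(1+\Pb)}+2&&\text{for trajectory rewards, where }L=H\log A+O(\log K).
\end{align*}
\end{lemma}

\subsubsection{Exploration by Simulation}

It remains to build $\B$ from learners for fixed rewards. Let $\mu_k(M)\propto\prod_{j<k}M(\tau_j)$ be the posterior under the uniform prior, and let $\bar M_k(\tau)=\sum_M\mu_k(M)M(\tau)$. Given an announced reward, we simulate the fixed-reward learners in $\bar M_k$ for $1,2,4,\dots,N$ episodes, stopping each one once it has lost too much. These simulations are cheap under $\bar M_k$. They also have to expose every model with a much higher optimal value. We mix the policies that they use.

\begin{lemma}\label{lem:explore}
Let $\M$ be $(C,\alpha)$-learnable, $\bar M$ a mixture of models, $r$ a Markov reward and $N$ a power of two. There is a distribution $p$ over policies such that, for all $M\in\M$,
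\[
\max_\pi\ip{q^{M,\pi}}{r}-\E_{\pi\sim p}\ip{q^{M,\pi}}{r}
\le48\log_2(2N)\frac{F(N)}N+2^{15}F(N)\,\E_{\pi\sim p}D^2(\PP^{M,\pi},\PP^{\bar M,\pi}).
\]
\end{lemma}

\begin{remark}
The learner $\B$ plays this distribution with $\bar M=\bar M_k$, following the estimation-to-decisions scheme of \citet{FKQR21}. The lemma bounds a DEC by a minimax regret. Its proof is a constructive form of the change-of-measure argument behind DEC lower bounds \citep{FGH23}.
\end{remark}

\section{Theoretical Guarantees}\label{sec:thm}

\subsection{Dynamic Regret Upper Bounds and Lower Bounds}

The first theorem gives the price of hiding the reward. Both of its inequalities hold class by class.

\begin{theorem}\label{thm:hide}
(a) For Markov rewards, every finite class $\M$ and every $\Gamma\in[0,2HK]$,
\begin{align*}
\Hid(\Gamma)&\ge\max\Big\{\Ann(\Gamma),\ \tfrac17\sqrt{HK(H+\Gamma)}\Big\},\\
\Hid(\Gamma)&\le\Ann(\Gamma)+O\Big(\sqrt{HK(H+\Gamma)\log(HSAK)}\Big)+H\sqrt{2K\Lambda}.
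\end{align*}
(b) For trajectory rewards, every class $\M$, finite or not, and every $\Gamma\ge0$,
\begin{align*}
\Hid(\Gamma)&\ge\max\Big\{\Ann(\Gamma),\ \tfrac17\min\big\{K,\sqrt{HK(1+\Gamma)}\big\}\Big\},\\
\Hid(\Gamma)&\le\Ann(\Gamma)+O\Big(\sqrt{(H\log A+\log K)K(1+\Gamma)}\Big).
\end{align*}
\end{theorem}

\begin{remark}
Part (b) determines $\Hid$ from $\Ann$ within a factor $O(\sqrt{\log(AK)})$, with no term for estimating the model. Its proof uses only the factorization $\PP^{M,\pi}(\tau)=M(\tau)\pi(\tau)$, so it also covers partially observed environments. In both parts, the reduction itself does not use $\Gamma$.
\end{remark}

The second theorem transfers a guarantee for fixed rewards to adversarial rewards.

\begin{theorem}\label{thm:change}
Let $\M$ be finite and $(C,\alpha)$-learnable. Let $\delta\in(0,1/2]$ and $\Lambda_\delta=\log(2|\M|/\delta)$. There is a learner for the hidden protocol such that, with probability at least $1-\delta$, all comparator sequences satisfy
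\[
\DReg(\pi^c_{1:K})\le O\Big(C\Lambda_\delta^{1-\alpha}K^\alpha\log K+\sqrt{HK(H+\Pb)\log(HSAK)}\Big).
\]
\end{theorem}

A learner designed for announced rewards can avoid the factor $\Lambda_\delta^{1-\alpha}$.

\begin{theorem}\label{thm:param}
For each class in Definition~\ref{def:param}, there is a learner for the hidden protocol that does not know $\Pb$ and satisfies, for every comparator sequence,
\[
\E[\DReg(\pi^c_{1:K})]\le\Ot\Big(d\sqrt{H^3K}+\sqrt{HK(H+\Pb)}+R_0\Big).
\]
Here $R_0=0$ for linear mixture MDPs and $R_0=e^{4B}d^2H^2$ for MNL MDPs.
\end{theorem}

\begin{remark}
For large $K$, regret $\Omega(d\sqrt{H^3K})$ is necessary on some linear mixture classes \citep{ZGS21} and some MNL classes \citep{PKL24}, even with a fixed reward. With Theorem~\ref{thm:hide}(a), this shows that both leading terms are optimal up to logarithms.
\end{remark}

Finally, the factor cannot be avoided in general.

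\begin{theorem}\label{thm:lower}
Let $H\ge2$, $G\ge8$ and $K$ be integers, and let $\lambda\ge1$ satisfy $K\ge\lambda^2G^3$. There is a class with $A=GK$, $S\le3G^2K$ and $\Lambda=(G+1)\log(GK)$ that is $(21\lambda H,1/2)$-learnable and has
\[
\Hid(0)\ge\Ann(0)\ge\tfrac1{13}\lambda H\sqrt{GK}.
\]
\end{theorem}

\begin{remark}
With $C=21\lambda H$, the bound is $\Omega(C\sqrt{K\Lambda/\log K})$. Hence both terms of Theorem~\ref{thm:change} are tight for $\alpha=1/2$, up to logarithms. Taking $H=2$, $\lambda=1$ and $G=\lfloor K^{1/3}\rfloor$ gives a class, depending on $K$, with regret $42\sqrt K$ for fixed rewards and $\Omega(K^{2/3})$ for adversarial rewards. Unknown i.i.d.\ rewards with full information also cost only $\Ot(\sqrt K)$ on this class: run the fixed-reward learner on the empirical mean in doubling epochs and apply Hoeffding's inequality.
\end{remark}

\subsection{Proof Overview}

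The upper bounds follow from \eqref{eq:split}.
\begin{itemize}
\item \emph{Comparator bias.} The level sets of $k\mapsto q_k^c(z)$ are unions of intervals, and $\Pb$ controls their number. Lemma~\ref{lem:forecast}(i) applies to each interval.
\item \emph{Learner bias.} We sum Lemma~\ref{lem:forecast}(ii) over the coordinates.
\item \emph{Announced regret.} This is the regret of $\B$ against a valid adversary. We bound it by Lemma~\ref{lem:explore} for Theorem~\ref{thm:change}, and by optimistic maximum likelihood for Theorem~\ref{thm:param}.
\end{itemize}
For Theorem~\ref{thm:lower}, we hide one good action among $G$ groups. Each group occasionally emits one of two hints. The two hints of a group identify the good action, but single hints from different groups reveal nothing. Under a fixed reward, the learner can stay with one nearly optimal group until it has seen both. The adversary prevents this by penalizing a group as soon as its first hint appears.

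\section{Conclusion and Future Work}\label{sec:conc}

We split the cost of adversarial rewards into an additive price for hiding them and a multiplicative price for changing them, and proved lower bounds for both. Three questions remain. First, Theorem~\ref{thm:lower} uses an adaptive adversary, and we do not determine the price for an oblivious one. Second, we do not know whether exponents above $2/3$ occur for very large classes with $O(\sqrt K)$ fixed-reward regret. Third, our algorithms enumerate models or trajectories, and oracle-efficient versions would be valuable.

\appendix

\section{Proof of Lemma~\ref{lem:forecast}}
\begin{proof}
Fix $z$ and drop it from the notation. Let $W_k=\sum_IW_{I,k}$. Every $W_{I,k}$ is positive, $W_0\le\varepsilon$, and $W_k=W_{k-1}+w_kg_k$. We show by induction that
\begin{equation}\label{eq:wealth}
W_k\le\varepsilon+\frac{k\varepsilon}K+\sum_{j\le k}\avg x_{j,i}(r_j-y_{j,i})\le K+2.
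\end{equation}
The second inequality is immediate. If \eqref{eq:wealth} holds for $k-1$, then $0\le w_k\le K+2$, so $|w_k-x_{k,i}|\le K+2$. The inner loop is projected gradient ascent on $[0,1]$ with step $\eta=1/((K+2)\sqrt m)$. Thus
\[
(y_{k,i+1}-r_k)^2\le(y_{k,i}-r_k)^2-2\eta(w_k-x_{k,i})(r_k-y_{k,i})+\eta^2(K+2)^2.
\]
Summing over $i$ gives
\[
\avg(w_k-x_{k,i})(r_k-y_{k,i})\le\frac{K+2}{\sqrt m}\le\frac\varepsilon K.
\]
This says $w_kg_k\le\avg x_{k,i}(r_k-y_{k,i})+\varepsilon/K$, which proves \eqref{eq:wealth} for $k$.

Claim (ii) follows from \eqref{eq:wealth} and $W_K\ge0$. For (i), if $|I|\le4L$ then $\sum_{k\in I}g_k\le|I|\le2\sqrt{L|I|}$. Otherwise $\eta_I=\sqrt{L/|I|}$. Since $W_{I,K}\le K+2$ and $\log(1+u)\ge u-u^2$ for $|u|\le1/2$, we get $\eta_I\sum_{k\in I}g_k-\eta_I^2|I|\le L$. This is (i).
\end{proof}

\section{Proof of Lemma~\ref{lem:convert}}
\begin{proof}
\textbf{Upper bound of comparator-bias.} Let $c=\|q_k^c\|_1$, which is $H$ or $1$. For $z\in\Z$ and $t\in[0,1]$, suppose that $\{k:q_k^c(z)>t\}$ has $n(z,t)$ elements and consists of $J(z,t)$ maximal intervals. Counting elements and left endpoints gives
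\[
\sum_z\int_0^1n(z,t)\,dt=cK,\qquad
\sum_z\int_0^1J(z,t)\,dt=c+\sum_{k\ge2}\|(q_k^c-q_{k-1}^c)_+\|_1\le c+\Pb.
\]
Lemma~\ref{lem:forecast}(i) and two uses of Cauchy--Schwarz now yield
\[
\sum_k\ip{q_k^c}{g_k}=\sum_z\int_0^1\sum_{k:\,q_k^c(z)>t}g_k(z)\,dt
\le\sum_z\int_0^12\sqrt{L\,n(z,t)J(z,t)}\,dt\le2\sqrt{LcK(c+\Pb)}.
\]

\textbf{Upper bound of learner-bias.} For trajectory rewards, $q_{k,i}(\tau)=M^*(\tau)x_{k,i}(\tau)$. Multiply Lemma~\ref{lem:forecast}(ii) by $M^*(\tau)$ and sum over $\tau$. This gives $\sum_k\ell_k(M^*)\le2\varepsilon A^H=2$.

For Markov rewards, summing Lemma~\ref{lem:forecast}(ii) over $z$ gives $\sum_k\sum_M\nu_k(M)\ell_k(M)\le2$. The gains $\ell_k(M)$ lie in $[-H,H]$. Exponential weights with rate $\eta$ therefore has regret at most $\Lambda/\eta+\eta KH^2/2$ \citep[Theorem 2.2]{CL06}. With the rate in \eqref{eq:xmarkov}, we obtain $\sum_k\ell_k(M^*)\le2+H\sqrt{2K\Lambda}$.
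\end{proof}

\section{Proof of Lemma~\ref{lem:explore}}
\begin{proof}
Let $r(\tau)\in[0,H]$ be the return of $\tau$. Let $V_M(\pi)$ and $\bar V(\pi)$ be its means under $\PP^{M,\pi}$ and $\PP^{\bar M,\pi}$. Put
\[
\bar v=\max_\pi\bar V(\pi),\qquad\Delta_M=\max_\pi V_M(\pi)-\bar v,\qquad\zeta_M(\pi)=D^2(\PP^{M,\pi},\PP^{\bar M,\pi}).
\]

\textbf{One simulation.} Fix $n$ and write $F=F(n)\ge H\sqrt n$. Run the learner of Definition~\ref{def:learn} for $(n,r)$, extended arbitrarily to histories that are impossible in $\M$. Define
\[
X_t=11F+\sum_{j\le t}(r(\tau_j)-\bar v).
\]
Let $T$ be the first $t$ with $X_t<H$, or $n$ if there is none. Increments are at least $-H$, so $X_T\ge0$.

Let $\bar\E$ denote expectation when each episode is drawn from $\PP^{\bar M,\pi_t}$. Define a measure on policies by $\sigma_n(\cdot)=\bar\E\sum_{t\le T}\mathbf 1\{\pi_t\in\cdot\}$. Its mass is at most $n$. Optional stopping gives
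\begin{equation}\label{eq:cheap}
0\le\int(\bar v-\bar V)\,d\sigma_n=11F-\bar\E X_T\le11F.
\end{equation}
In particular $\bar\E X_T\le11F$, so $X_T\ge44F$ has probability at most $1/4$ under $\bar M$.

Now run the same learner in a model $M\in\M$ with $\Delta_M\ge44F/n$. We have
\[
X_t=11F+t\Delta_M-\sum_{j\le t}\big(\max_\pi V_M(\pi)-V_M(\pi_j)\big)+\sum_{j\le t}\big(r(\tau_j)-V_M(\pi_j)\big).
\]
The first sum is nondecreasing. By Markov's inequality, it stays at most $8F$ with probability at least $7/8$. The second sum is a martingale with variance at most $nH^2/4$. By Kolmogorov's inequality, it stays in $[-2F,2F]$ with probability at least $15/16$. On both events $X_t\ge F+t\Delta_M$ for all $t\le n$, so $T=n$ and $X_T\ge44F$. The laws of the stopped run under $M$ and $\bar M$ are thus at total variation distance at least $1/2$. Lemma~\ref{lem:tv} with $\xi_t=0$ gives
\begin{equation}\label{eq:info}
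\int\zeta_M\,d\sigma_n\ge\frac1{64}\qquad\text{whenever }\Delta_M\ge\frac{44F(n)}n.
\end{equation}

\textbf{Mixing the simulations.} Let $N=2^J$ and $\epsilon_j=F(2^j)/2^j$. The measure $\sum_{j=0}^J\frac{\epsilon_j}{4F(N)}\sigma_{2^j}$ has mass at most $\frac14\sum_{j\ge0}2^{-j/2}<1$. Put the remaining mass on a maximizer of $\bar V$ and call the result $p$. Since $F(n)^2/n$ is nondecreasing, \eqref{eq:cheap} gives
\[
\E_p[\bar v-\bar V]\le\sum_{j=0}^J\frac{11F(2^j)^2}{4\cdot2^jF(N)}\le3(J+1)\epsilon_J.
\]
Fix $M\in\M$. If $\Delta_M\ge44\epsilon_J$, let $j$ be the least index with $\Delta_M\ge44\epsilon_j$. Then $j\ge1$, because $\Delta_M\le H\le\epsilon_0$. Hence $\Delta_M<44\epsilon_{j-1}\le88\epsilon_j$, while \eqref{eq:info} gives $\E_p\zeta_M\ge\epsilon_j/(256F(N))$. So in all cases
\[
\Delta_M\le44\epsilon_J+88\cdot256\,F(N)\,\E_p\zeta_M.
\]
Finally, $H^2\le F(N)^2/N$ implies
\[
\E_p[\bar V-V_M]\le H\sqrt{2\E_p\zeta_M}\le F(N)\,\E_p\zeta_M+\epsilon_J.
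\]
Adding the last three displays proves the lemma.
\end{proof}

\section{Proof of Theorem~\ref{thm:hide}}
\begin{proof}
\textbf{Upper bounds.} The vector $y_{k,i_k}$ depends only on earlier episodes and a fresh coin. So $\B$ faces a valid adversary in the announced protocol. Fix a comparator sequence. The expectation of the first term on the right of \eqref{eq:split} is the expected dynamic regret of $\B$ against this adversary. The expectation of the left side is $\E[\DReg]$, since $r_k$ is chosen before $i_k$ and $\pi_k$ are drawn. Apply Lemma~\ref{lem:convert} and take the infimum over $\B$.

\textbf{Lower bounds.} Fix any model and two actions. Let $b_1,\dots,b_K$ be independent and uniform on these two actions. Split $[K]$ into $J\le K$ blocks, each of length at least $K/(2J)$. By Khintchine's inequality, the majority action in a block of length $n$ appears at least $n/2+\sqrt{n/8}$ times in expectation. The total expected excess over $K/2$ is thus at least $\sqrt{JK}/4$.

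For (a), take $J=\min\{K,1+\lfloor\Gamma/(2H)\rfloor\}\ge(H+\Gamma)/(3H)$ and $r_k(h,s,a)=\mathbf 1\{a=b_k\}$. Any learner in the hidden protocol earns at most $HK/2$ in expectation. The comparator that plays each block's majority action has $\Pb\le2H(J-1)\le\Gamma$. The expected regret is at least $H\sqrt{JK}/4$.

For (b), take $J=\min\{K,H(1+\lfloor\Gamma/2\rfloor)\}\ge\min\{K,H(1+\Gamma)/3\}$. In block $j$, let $r_k(\tau)=\mathbf 1\{a_h=b_k\}$, where $h\equiv j\pmod H$. One action sequence plays the majority action for $H$ consecutive blocks. The comparator therefore switches at most $\lfloor\Gamma/2\rfloor$ times, and $\Pb\le\Gamma$. The expected regret is at least $\sqrt{JK}/4$.

In both cases, some realization of $b_{1:K}$ attains the average. It fixes the rewards and the comparators, and $4\sqrt3<7$ gives the stated constants.
\end{proof}

\section{Proof of Theorem~\ref{thm:change}}
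\begin{proof}
If $K<\Lambda_\delta$, the claim follows from $\DReg\le HK$. Otherwise let $N$ be the largest power of two with $N\le K/\Lambda_\delta$. Let $p_k(y)$ be the distribution of Lemma~\ref{lem:explore} for $(\bar M_k,y,N)$, and run Algorithm~\ref{alg} with \eqref{eq:xmarkov}.

Let $\E_k$ condition on $r_k$ and everything else before the draw of $i_k$. Set $\zeta_k=\E_kD^2(\PP^{M^*,\pi_k},\PP^{\bar M_k,\pi_k})$. By Lemma~\ref{lem:explore}, every comparator sequence has
\[
\texttt{announced-regret}\le48K\log_2(2N)\frac{F(N)}N+2^{15}F(N)\sum_k\zeta_k.
\]
Let $U_k=\bar M_k(\tau_k)/M^*(\tau_k)$. Then $\E_k\sqrt{U_k}=1-\zeta_k\le e^{-\zeta_k}$, so $\prod_k\sqrt{U_k}\,e^{\zeta_k}$ has mean at most one. The posterior telescopes to
\[
\prod_kU_k=\frac1{|\M|}\sum_{M\in\M}\prod_k\frac{M(\tau_k)}{M^*(\tau_k)}\ge\frac1{|\M|}.
\]
By Markov's inequality, $\sum_k\zeta_k\le\Lambda/2+\log(2/\delta)\le\Lambda_\delta$ with probability at least $1-\delta/2$. Since $K/N\le2\Lambda_\delta$, the announced regret is then $O(C\Lambda_\delta^{1-\alpha}K^\alpha\log K)$.

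The difference between $\DReg$ and the left side of \eqref{eq:split} is $\sum_k(\E_kV_k^{\pi_k}-V_k^{\pi_k})$, which does not depend on the comparators. By Azuma's inequality, it is at most $H\sqrt{2K\Lambda_\delta}$ with probability at least $1-\delta/2$. Lemma~\ref{lem:convert} and $H\sqrt{K\Lambda_\delta}\le C\Lambda_\delta^{1-\alpha}K^\alpha$ complete the proof.
\end{proof}

\section{Proof of Theorem~\ref{thm:param}}
\begin{proof}
\textbf{Discretization.} In both classes, changing $\theta_h$ by $\Delta$ moves each next-state distribution by at most $\|\Delta\|_2$ in total variation. Let $\Theta_h$ be a $(KH)^{-2}$-net inside the set of valid parameters, with $|\Theta_h|\le(1+2BK^2H^2)^d$. Replace $M^*$ by a nearest model in $\prod_h\Theta_h$, keeping the strategies of both players. The law of the whole interaction changes by at most $1/(KH)$ in total variation. Each occupancy measure changes by at most $2/K^2$ in $\ell_1$. So $\E[\DReg]$ and $\Pb$ change by $O(1)$.

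We may therefore assume that $M^*$ lies in this finite class, for which $\Lambda=\Ot(dH)$. By Lemma~\ref{lem:convert}, it suffices to find a learner $\B$ whose expected regret against the optimal policies for the announced rewards is $\Ot(d\sqrt{H^3K}+R_0)$.

\textbf{The learner.} We use optimistic maximum likelihood \citep{LCSJ22,WZLS25}. Let $p_{j,h}^\theta$ be the next-state distribution under $\theta$ at the pair visited in step $h$ of episode $j$, and let $p_{j,h}$ be the true one. Put $\beta=\log(2KH^2\max_h|\Theta_h|)=\Ot(d)$. Let $\mathcal C_{k,h}$ contain those $\theta\in\Theta_h$ for which $\sum_{j<k}\log p^\theta_{j,h}(s_{j,h+1})$ is within $\beta$ of its maximum. The learner picks $\theta_{k,h}\in\mathcal C_{k,h}$ and $\pi_k$ to jointly maximize the value of the announced reward.

With $U_j=p^\theta_{j,h}(s_{j,h+1})/p_{j,h}(s_{j,h+1})$, both $\prod_jU_j$ and $\prod_j\sqrt{U_j}\exp(D^2(p^\theta_{j,h},p_{j,h}))$ are nonnegative supermartingales. By Ville's inequality and a union bound, with probability at least $1-1/(KH)$ they stay below $e^\beta$ for all $h$ and $\theta$. Call this event $\mathcal E$. On $\mathcal E$, the true parameters lie in all the confidence sets, and
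\begin{equation}\label{eq:mle}
\sum_{j\le k}D^2\big(p^{\theta_{k,h}}_{j,h},p_{j,h}\big)\le2\beta+1\qquad\text{for all }k,h.
\end{equation}
By optimism, the regret in episode $k$ is then at most $H$ times the total variation distance between the trajectory laws of $\pi_k$ in the chosen and true models.

Below we find $\xi_{k,h}\in[0,1]$ and distributions $p'_{k,h}$, determined by $\theta_{k,h}$ and the visited pair, with $p_{k,h}^{\theta_{k,h}}\ge(1-\xi_{k,h})p'_{k,h}$. Let $\zeta_{k,h}=D^2(p'_{k,h},p_{k,h})$. By Lemma~\ref{lem:tv} and Cauchy--Schwarz, the expected regret of $\B$ is at most
\begin{equation}\label{eq:omle}
1+H\,\E\sum_{k,h}\xi_{k,h}+4H\Big(K\,\E\sum_{k,h}\zeta_{k,h}\Big)^{1/2}.
\end{equation}
The complement of $\mathcal E$ contributes at most one to each expectation. Now work on $\mathcal E$, fix $h$, drop it from the notation, and put $\Delta_k=\theta_k-\theta^*$, so $\|\Delta_k\|_2\le2B$.

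\textbf{Linear mixture MDPs.} Take $\xi_k=0$ and $p'_k=p_k^{\theta_k}$. At the pair visited in episode $j$, write $p=p_j$ and $\tilde p(s')=p(s')+\|\phi(s')\|_2/(dK)$, ignoring states with $\phi(s')=0$. Applying Definition~\ref{def:param} to indicator functions, one coordinate at a time, gives $\sum_{s'}\|\phi(s')\|_2\le2d$. Hence $\sum(\tilde p-p)\le2/K$. With $t(s')=|\ip{\phi(s')}{\Delta}|$, $v=\phi/\tilde p$ and $\psi(x)=\min\{x^2,|x|\}$, define
\[
\omega_j(\Delta)=\sum_{s'}\frac{t^2}{\max\{\tilde p,t\}}=\sum_{s'}\tilde p\,\psi(\ip{v}{\Delta}).
\]
For a valid parameter $\theta=\theta^*+\Delta$, the quantity $(\sqrt{p^\theta}+\sqrt p)^2$ lies between $\max\{p,t\}$ and $6\max\{p,t\}$. Considering $\tilde p\le2p$ and $\tilde p>2p$ separately also gives $t^2/\max\{p,t\}\le2t^2/\max\{\tilde p,t\}+2(\tilde p-p)$. Therefore
\[
\tfrac1{12}\,\omega_j(\Delta)\le D^2(p_j^\theta,p_j)\le\omega_j(\Delta)+2/K.
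\]
Let $\psi_l(x)=2^l\min\{1,4^{-l}x^2\}$ for $0\le l\le\lceil\log_2(2BdK)\rceil$. Then $\psi_l\le\psi$ everywhere, and $\psi(x)\le2\sum_l\psi_l(x)$ for $|x|\le2BdK$. This range suffices because $\|v\|_2\le dK$. For each $l$, apply Lemma~\ref{lem:potential} to the measures with mass $2^l\tilde p(s')$ at $2^{-l}v(s')$. By \eqref{eq:mle}, its hypothesis holds with $b=12(2\beta+1)$. We conclude that $\sum_k\zeta_k\le2+\sum_k\omega_k(\Delta_k)=\Ot(d^2)$.

\textbf{MNL MDPs.} For independent $s',s''\sim p_j$, define
\[
\omega_j(\Delta)=\E\min\{1,\ip{\phi(s')-\phi(s'')}{\Delta}^2\}.
\]
With $\theta=\theta^*+\Delta$ and $X=\log(p_j^\theta/p_j)$, the inner product equals $X(s')-X(s'')$. Since $\min\{1,x^2\}\le7(e^{x/2}-1)^2$, we get $\omega_j(\Delta)\le4\E\min\{1,X^2\}\le56D^2(p_j^\theta,p_j)$. Lemma~\ref{lem:potential} and \eqref{eq:mle} give $\sum_k\omega_k(\Delta_k)=\Ot(d^2)$.

Write $\omega=\omega_k(\Delta_k)$. If $\omega>1/2$, take $\xi_k=1$ and $p_k'=p_k$. Otherwise fix $s''$ such that $Y(s')=\ip{\phi(s')-\phi(s'')}{\Delta_k}$ satisfies $\E_{p_k}\min\{1,Y^2\}\le\omega$. We have $p_k^{\theta_k}\propto p_ke^Y$, $|Y|\le4B$ and $p_k(|Y|>1)\le\omega$. In particular $\E_{p_k}e^Y\ge1/(2e)$. Let $p'_k$ be $p_k^{\theta_k}$ conditioned on $|Y|\le1$, and let $\xi_k=p_k^{\theta_k}(|Y|>1)$. With $f=e^{Y/2}\mathbf 1\{|Y|\le1\}$ and expectations under $p_k$,
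\[
\zeta_k=1-\frac{\E f}{\sqrt{\E f^2}}\le1-\frac{(\E f)^2}{\E f^2}=\min_c\E(cf-1)^2\le\E(f-1)^2\le\omega.
\]
In both cases $\zeta_k\le\omega$ and $\xi_k\le6e^{4B}\omega$. Hence $\sum_k\zeta_k=\Ot(d^2)$ and $\sum_k\xi_k=\Ot(e^{4B}d^2)$.

Summing over $h$ and substituting into \eqref{eq:omle} gives $\Ot(d\sqrt{H^3K}+R_0)$ for both classes.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
\textbf{The class.} Let $\rho=G/(8K)$ and $\gamma=\lambda\sqrt{G/K}$, so $\rho\le\gamma\le1/G$. Identify the actions with $\mathbb Z_A$, where $A=GK$, and split them into $G$ groups of size $K$. Besides $s_1$, the states are the pairs $(g,o)$ with $g\in[G]$ and $o\in\{\bot,\mathsf{win}\}\cup(\{0,1\}\times\mathbb Z_A)$. These states are absorbing.

A model is a tuple $(a^*,\kappa_1,\dots,\kappa_G)\in\mathbb Z_A^{G+1}$. From $s_1$, an action $a$ in group $g$ leads to $(g,o)$, where
\[
o=\begin{cases}
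(0,\kappa_g)&\text{with probability }\rho/2,\\
(1,\kappa_g+a^*)&\text{with probability }\rho/2,\\
\mathsf{win}&\text{with probability }\gamma\,\mathbf 1\{a=a^*\},\\
\bot&\text{otherwise.}
\end{cases}
\]
We call the first two outcomes \emph{hints}. The values of $A$, $S$ and $\Lambda$ are as claimed.

\textbf{Fixed rewards.} Fix $r$ and $n$. After the first step the learner acts greedily, which is optimal. Let $u(a,o)\in[0,H]$ be the known return for first action $a$ and outcome $o$. The value of $a$ is within $H(\rho+\gamma)\le2H\gamma$ of $u(a,\bot)$.

The learner first repeats one maximizer of $u(\cdot,\bot)$ until it has seen both hints of that group. This takes $3/\rho$ episodes in expectation, each with regret at most $4H\gamma$. Since $\gamma^2/\rho=8\lambda^2$, the expected regret of this phase is at most
\[
4H\gamma\min\{n,3/\rho\}\le4H\gamma\sqrt{3n/\rho}\le20\lambda H\sqrt n.
\]
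The difference of the two hints is $a^*$. From then on, a single hint from a group determines all of its transitions. The learner maximizes the value obtained by assigning return $H$ to the hints of undetermined groups. These values are upper bounds. They are exact for determined groups and within $H\rho$ otherwise. Undetermined groups are played at most $G/\rho$ times in expectation. This phase therefore costs at most $H\min\{\rho n,G\}\le H\sqrt{\rho Gn}\le H\sqrt n$. So the class is $(21\lambda H,1/2)$-learnable.

\textbf{Adversarial rewards.} Call a group \emph{closed} if it has emitted a hint in an earlier episode and does not contain $a^*$. The reward is $0$ at the first step. At later steps, the reward in $(g,o)$ is $0$ if $g$ is closed. Otherwise it is $1$ for $o=\mathsf{win}$ and $1/2$ for every other $o$. The comparator always plays $a^*$, which is optimal in every episode. Any other first action loses at least $(H-1)\gamma/2$. An action in a closed group loses at least $(H-1)/2$.

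Draw the model uniformly, and fix a learner for the announced protocol. Define a \emph{reference run} of this learner as follows. The outcome $\mathsf{win}$ never occurs. A hint occurs with probability $\rho$ in each episode and is a fresh uniform element of $\{0,1\}\times\mathbb Z_A$. Every group is closed after its first hint. This run is independent of $a^*$.

In the real run, $\kappa_g$ affects nothing before the first hint of group $g$. That hint is therefore uniform given $a^*$ and the past. So the two runs can be coupled to agree, announced rewards included, until one of the following happens:
\begin{enumerate}
\item the learner plays $a^*$ at the first step;
\item the group of $a^*$ emits a hint;
\item a closed group emits a hint.
\end{enumerate}
In the reference run, the first event has probability at most $K/A\le1/8$, and the second has probability at most $\rho K/G=1/8$. Let $n_0=\lfloor K/G\rfloor$. The third event occurs within the first $n_0$ plays of closed groups with probability at most $\rho n_0\le1/8$.

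Hence, with probability at least $5/8$, the real run either plays closed groups at least $n_0$ times or never plays $a^*$. Since $n_0\ge K/(2G)\ge\gamma K/2$, the expected regret is at least
\[
\frac58\cdot\frac{H-1}2\cdot\min\{n_0,\gamma K\}\ge\frac5{64}H\gamma K\ge\frac1{13}\lambda H\sqrt{GK}.
\]
Some model attains this average.
\end{proof}

\section{Supporting Lemmas}

For $\xi_t=0$, the first lemma is a classical type of bound through the Hellinger process \citep[Chapter V]{JS03}.

\begin{lemma}\label{lem:tv}
Let $\PP$ and $\mathbb Q$ be laws of a sequence of length $n$, with conditional laws $P_t$ and $Q_t$ given the past. Suppose that $P_t\ge(1-\xi_t)P'_t$, where the number $\xi_t\in[0,1]$ and the distribution $P_t'$ depend only on the past. Then
\[
\TV(\PP,\mathbb Q)\le\E_{\mathbb Q}\sum_t\xi_t+4\Big(\E_{\mathbb Q}\sum_tD^2(P_t',Q_t)\Big)^{1/2}.
\]
\end{lemma}
\begin{proof}
Work under $\mathbb Q$. Let $\zeta_t=D^2(P'_t,Q_t)$, and let $Y_t=\prod_{j\le t}\sqrt{P_j'/Q_j}$, with likelihood ratios evaluated along the sequence. Then
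\[
\TV(\PP,\mathbb Q)=\E\Big(1-\prod_tP_t/Q_t\Big)_+\le\E\sum_t\xi_t+\E(1-Y_n^2)_+.
\]
Given the past, $Y_t$ has mean $(1-\zeta_t)Y_{t-1}$ and second moment at most $Y_{t-1}^2$. So $(Y_t-1)^2$ has conditional mean at most $(Y_{t-1}-1)^2+2\zeta_tY_{t-1}$. Let $T$ be the first $t$ with $Y_t>2$, or $n$ if there is none. Then $\E(Y_T-1)^2\le4\E\sum_t\zeta_t$. In either case $(1-Y_n^2)_+\le2|Y_T-1|$, and Cauchy--Schwarz gives the claim.
\end{proof}

The second lemma is an online form of the sensitivity bounds for truncated losses of \citet{MMWY22}, and uses a similar subsampling idea.

\begin{lemma}\label{lem:potential}
Let $\nu_1,\dots,\nu_K$ be finitely supported finite measures on $\R^d$, and let $\omega_j(\Delta)=\int\min\{1,\ip v\Delta^2\}\,d\nu_j(v)$. Suppose that $\|\Delta_k\|_2\le R$ and $\sum_{j\le k}\omega_j(\Delta_k)\le b$ for all $k$, where $b\ge1$. Then
\[
\sum_k\omega_k(\Delta_k)\le16\,b\,d\log\Big(1+R^2\sum_k\int\|v\|_2^2\,d\nu_k\Big).
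\]
\end{lemma}
\begin{proof}
Split the measures into atoms $v_i$ of mass $c_i\le1$, listed in the order $\nu_1,\dots,\nu_K$. Keep each atom independently with probability $c_i/(2b)$. Let $\Sigma_i=R^{-2}I+\sum_{i'<i\text{ kept}}v_{i'}v_{i'}^\top$.

Suppose that atom $i$ belongs to $\nu_k$. The sum of $\min\{1,\ip{v_{i'}}{\Delta_k}^2\}$ over kept $i'<i$ has mean at most $1/2$, so it is below one with probability at least $1/2$. On this event no term is truncated, and $\Delta_k^\top\Sigma_i\Delta_k\le2$. By Cauchy--Schwarz,
\[
\E\min\{1,v_i^\top\Sigma_i^{-1}v_i\}\ge\tfrac14\min\{1,\ip{v_i}{\Delta_k}^2\}.
\]
Whether atom $i$ is kept is independent of $\Sigma_i$. Therefore
\[
\frac1{8b}\sum_k\omega_k(\Delta_k)\le\E\sum_{i\text{ kept}}\min\{1,v_i^\top\Sigma_i^{-1}v_i\}
\le2d\,\E\log\Big(1+R^2\sum_{i\text{ kept}}\|v_i\|_2^2\Big).
\]
The last step is the elliptical potential lemma \citep[Lemma 11]{APS11}, which bounds the sum by twice the logarithm of the ratio of the final and initial determinants. Jensen's inequality gives the claim.
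\end{proof}

\end{document}
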